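# Equilibria from Few Demonstrations: The Minimax Sample Complexity of Multi-Agent Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent imitation learning (MA-IL) asks for a policy that no player can exploit, given sampled actions of a Nash equilibrium and no rewards. Known upper and lower bounds for this problem differ by large polynomial factors. We determine its sample complexity. In $n$-player Markov Games with $S$ states, $A$ actions per player and unknown dynamics, the minimax number of expert queries for an $\epsilon$-Nash equilibrium with confidence $1-\delta$ is
$$\Theta\!\left(\frac{S\log(nSA/\delta)}{(1-\gamma)^3\epsilon^2}\right).$$
The upper bound always holds and is attained in polynomial time. The lower bound matches it up to an absolute constant when $\log S\lesssim 1/(1-\gamma)$, and up to a logarithm otherwise. The dependence on the numbers of players and actions is thus logarithmic, so an equilibrium can be learned long before the expert policy can. We also prove that Behavioral Cloning is minimax optimal offline, up to a logarithm. Both results come from one argument, which also yields an exploitability certificate that is valid in every game and requires no rewards.

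## 1 Introduction

A policy that imitates a group of experts may later face agents who deviate for their own benefit. Its quality is then measured by the Nash gap, the largest gain available to a single deviator. Bergerault, Cevher and Mehr (2026) ask when this gap has a *consistent* and *tractable* bound in terms of the usual imitation errors. They show that even exact occupancy matching can fail, and they obtain bounds under dominance or best-response continuity assumptions.

We study the underlying statistical question: how much expert data does a policy with a small Nash gap require in an arbitrary game? Earlier analyses first estimate the expert in total variation and then propagate the error. That route costs at least $A$ samples per state. We avoid it by showing that the learned policy only needs to reproduce about $nA$ expectations per state, which takes logarithmically many samples.

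Write $H=1/(1-\gamma)$ and $L=\log(8nSA/\delta)$. Our contributions are as follows.

- In Section 4, we prove that $\Omega(SH^3L/\epsilon^2)$ expert queries are necessary, even when the dynamics are known and any state can be queried. We also give lower bounds for offline data and for environment interaction.
- In Section 5, we bound the Nash gap of the empirical policy by a computable function of the sample counts. No assumption is made on the game or on the equilibrium.
- In Section 6, we attain these rates. Behavioral Cloning (BC) does so offline. Interactively, a model-free algorithm uses at most $800\,SH^3L/\epsilon^2$ queries, with unknown dynamics and at most one query per step.

The main text treats discounted games. Appendix C transfers the upper bounds to finite horizons.

## 2 Previous work

**Single-agent Imitation Learning.** Sharp rates are known for the value gap (Rajaraman et al., 2020; Foster et al., 2024), and the tabular rate does not depend on the number of actions. These results do not control a deviator who optimizes against the learner's errors.

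**Multi-agent Imitation Learning.** Tang et al. (2024) separate the value gap from exploitability. Freihaut et al. (2025a) give the first sample bounds. For two-player zero-sum games, they need $\tilde O(SAC_{\max}^2H^4/\epsilon^2)$ offline trajectories, where $C_{\max}$ is a concentrability coefficient, or $\tilde O(S^4A^5H^{12}/\epsilon^8)$ interactive queries. Freihaut et al. (2025b) improve the latter to $\tilde O(S^3A^3H^7/\epsilon^2)$ for finite horizons, where our bound is $\tilde O(SH^4/\epsilon^2)$. Viano et al. (2026) treat linear games of dimension $d$ with $\tilde O(d^4H^7/\epsilon^2)$ queries; tabular games have $d=SA$. The lower bounds of Freihaut et al. (2025b) are $\Omega(C_{\max}/\epsilon^2)$ offline and $\Omega(1/\epsilon^2)$ with interaction.

**Sampling from equilibria.** In normal-form games, sampling from an equilibrium gives a sparse approximate equilibrium (Althöfer, 1994; Lipton et al., 2003). Babichenko, Barman and Peretz (2013) show that, at constant accuracy, the empirical profile needs $\Theta(\log n+\log A)$ samples. This is the one-state case of our problem and the origin of the logarithmic dependence.

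**Borrowed techniques.** The rate $H^3$ and the slowly exiting states of our hard instances parallel the generative-model analysis of Azar et al. (2013). Lemma 1 combines the averaging argument of Hoeffding (1963) with concentration by betting (see Waudby-Smith and Ramdas, 2024). Our exploration uses monotone estimates (Strehl et al., 2006), geometrically growing blocks (Zhang et al., 2020) and bonuses inverse in the counts (Ménard et al., 2021). A coefficient of the form of $\kappa$ below is the design criterion of Li et al. (2024).

To our knowledge, the optimal dependence of MA-IL on $S$, $A$, $n$, $H$ and coverage was open before this work.

## 3 Preliminaries

### 3.1 Markov Games

A game has $n\ge2$ players, at most $S$ states, at most $A$ actions per player, a transition kernel $P$, rewards $r_i(s,a)\in[-1,1]$, an initial law $\nu_0$ and a discount $\gamma$. Policies are stationary product policies $\pi=\pi_i\times\pi_{-i}$. We write $f(\nu_0)=\mathbb E_{s\sim\nu_0}f(s)$.

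An *episode* ends with probability $1-\gamma$ after each joint action. Let $\tau$ be its last step, so that $\mathbb E[\tau+1]=H$ and
$$V_i^\pi(\nu_0):=\mathbb E_\pi\sum_{t\ge0}\gamma^tr_i(s_t,a_t)=H\,\mathbb E_\pi\, r_i(s_\tau,a_\tau).$$
Let $d_\pi(s)$ be the expected number of visits to $s$ in an episode. It equals $H$ times the occupancy measure.

### 3.2 Measuring exploitability

**Definition 1 (Nash gap).** $\operatorname{NashGap}(\pi)=\max_i\max_{\pi_i'}\big(V_i^{\pi_i',\pi_{-i}}(\nu_0)-V_i^{\pi}(\nu_0)\big)$.

The expert $\pi^E$ has Nash gap zero. In a two-player zero-sum game of value zero, $V_1^{\pi_1,\pi_2^E}(\nu_0)\le0$ for all $\pi_1$. Adding the gains of the two players then gives
$$\max_{\pi_1'}V_1^{\pi_1',\pi_2}(\nu_0)\le2\operatorname{NashGap}(\pi).\tag{1}$$

### 3.3 Offline and interactive imitation

Learners never observe rewards. We consider three kinds of access.

- An *offline* learner receives $N$ independent episodes of $\pi^E$.
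- An *interactive* learner controls all players during $K$ episodes, without knowing $P$ or $\nu_0$. At each step it may make one *query*, which returns a fresh joint action from $\pi^E(\cdot|s_t)$.
- An *unrestricted* learner knows $P$ and $\nu_0$ and adaptively queries any states it chooses.

A learner is *$(\epsilon,\delta)$-correct* on a class of instances if, on each of them, it outputs a policy of Nash gap at most $\epsilon$ with probability at least $1-\delta$.

**Definition 2 (Coverage).** With the convention $0/0=0$,
$$\kappa=\sup_{i,\pi_i}\sum_s\frac{d_{\pi_i,\pi^E_{-i}}(s)}{d_{\pi^E}(s)},\qquad C=\sup_{i,\pi_i}\max_s\frac{d_{\pi_i,\pi^E_{-i}}(s)}{d_{\pi^E}(s)}.$$

Thus $C\le\kappa\le SC$. The coefficient $C_{\max}$ of earlier work ranges only over deviations that are best responses to some profile, so $C_{\max}\le C$. Our lower bound in $C$ therefore also applies to $C_{\max}$. Our upper bound uses all deviations.

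We attach to each state $s$ an i.i.d. sequence drawn from $\pi^E(\cdot|s)$. Its $k$-th term is revealed the $k$-th time the expert acts or is queried at $s$. Let $\hat\pi^k(\cdot|s)$ be the product, over players, of the empirical distributions of the first $k$ terms, and let $\hat\pi^0$ be uniform. BC is the policy that uses all revealed terms at each state.

## 4 Lower bounds for learning an equilibrium from an expert

This section asks:

*How much data must any learner use?*

Throughout the section, $S\ge7$, $A\ge3$, $H\ge2$, $\delta\le1/16$ and $\epsilon\le H/640$. The letter $c$ denotes positive absolute constants. Let $M$ be the largest power of two with $2M+3\le S$, so that $M\ge\max\{2,S/6\}$. We use $\gamma^H\ge1/4$. Two-player instances extend to $n$ players by adding players who have a single action.

### 4.1 Expert data

**Theorem 1.**

**(a)** *Every $(\epsilon,\delta)$-correct unrestricted learner makes at least $cSH^3\log(A)/\epsilon^2$ expected queries on some instance. If $2S\le2^H$, it makes at least $cSH^3L/\epsilon^2$.*

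**(b)** *Let $C_0\ge8$. An offline learner that is $(\epsilon,\delta)$-correct whenever $C\le C_0$ needs $N\ge cSC_0H^2\log(A)/\epsilon^2$.*

**(c)** *Let $\kappa_0\ge5S$ and $2S\le2^H$. An offline learner that is $(\epsilon,\delta)$-correct whenever $\kappa\le\kappa_0$ needs $N\ge c\kappa_0H^2\log(SA/\delta)/\epsilon^2$.*

*All three parts hold with known dynamics. Apart from the $\log n$ in (a), they hold for two-player zero-sum games.*

*Proof outline.* One player walks to one of $M$ states and repeatedly bets on rare actions of the other. Hidden fees make every bet fair against the expert. A relative error of order $\epsilon/H$ in a probability of order $1/H$ makes some bet profitable. Excluding such errors takes order $H^3/\epsilon^2$ samples per state. The full proof is in Appendix A. ∎

### 4.2 Environment interaction

The number of episodes, unlike the number of queries, must be polynomial in $A$.

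**Theorem 2.** *If $2S\le2^H$, every $(\epsilon,\delta)$-correct interactive learner needs $K\ge c\,(SH^2L/\epsilon^2+SAH/\epsilon)$ episodes.*

*Proof.* The first term follows from Theorem 1(a), since $K$ episodes allow at most $KH$ expected queries.

For the second term we build a zero-sum game. With probability $p=17\epsilon/H$ it starts at the top of a binary tree with $M$ leaves, through which player 1 steers. Otherwise it starts in an absorbing state with zero reward. Every pair consisting of a leaf and an action of player 1 leads to that state, except one hidden pair, which leads to an absorbing state $y$. At $y$, player 1 earns $1$ per step unless player 2 plays a hidden action $\xi\in\{1,2\}$. All other rewards are zero. The expert plays $\xi$ at $y$ and fixed actions elsewhere. It is an equilibrium of value zero.

Draw the hidden pair and $\xi$ uniformly. Until it reaches $y$, the learner behaves as in the game with no hidden pair, where it tries at most $Kp$ pairs in expectation. If $K\le MA/(2p)$, it misses $y$ with probability at least $1/2$. It therefore outputs $\pi_2(\xi|y)\le1/2$ with probability at least $1/4$. In that case player 1 can earn $p\gamma^{1+\log_2M}H/2\ge pH/8>2\epsilon$, and (1) shows that the learner fails. ∎

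## 5 Tractable exploitability certificates from sample counts

We now turn to upper bounds. Fix $\lambda\in(0,1/2]$ and define, on $[-1,1]$,
$$\phi(x)=\lambda^{-1}\log(1+\lambda x).$$
This function is increasing and concave, with $\phi'\ge1/2$ and $x-\lambda\le\phi(x)\le x$. When values are measured through $\phi$, a state with $k$ samples contributes an error of order $1/(\lambda k)$ per visit. The distortion $\lambda$ is paid only once per episode.

### 5.1 Concentration and verification with a logarithmic potential

**Lemma 1.** *Let $a^1,a^2,\dots$ be i.i.d. from a product distribution $p$ on a finite product set. Let $\hat p^k$ be the product of the empirical marginals of $a^1,\dots,a^k$. For any fixed $g$ with values in $[-1,1]$, any integer $k_0\ge1$ and any $\ell>0$, with probability at least $1-e^{-\ell}$,*
$$\mathbb E_{\hat p^k}\phi(g)\le\phi(\mathbb E_pg)+\frac{\ell}{\lambda k_0}\qquad\text{for all }k\ge k_0 .$$

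*Proof.* Put $F=1+\lambda g$ and $X=\prod_{t\le k_0}F(a^t)$. The $\sigma$-fields $\mathcal G_k=\sigma(\hat p^k,a^{k+1},a^{k+2},\dots)$ decrease with $k$. Given $\mathcal G_k$, the first $k$ values of each coordinate are in uniformly random order, independently across coordinates. Hence each $a^t$ with $t\le k$ has conditional law $\hat p^k$. For $k\ge k_0$, Jensen's inequality gives
$$\exp\big(k_0\,\mathbb E_{\hat p^k}\log F\big)=\exp\mathbb E[\log X\mid\mathcal G_k]\le\mathbb E[X\mid\mathcal G_k].$$
The right side is a nonnegative reverse martingale with mean $(\mathbb E_pF)^{k_0}$. By Doob's maximal inequality, it ever exceeds $e^\ell$ times its mean with probability at most $e^{-\ell}$. Take logarithms and divide by $\lambda k_0$. ∎

**Definition 3 (Exposure).** For a function $b$ from states to $[0,1]$, let
$$\omega_\pi(b)=\mathbb E_\pi\min\Big\{1,\sum_{t=0}^\tau b(s_t)\Big\},\qquad\omega^*(\pi,b)=\sup_{i,\pi_i'}\omega_{\pi_i',\pi_{-i}}(b).$$

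We also write $\mathcal T_rf(s,a)=(1-\gamma)r(s,a)+\gamma\sum_{s'}P(s'|s,a)f(s')$.

**Lemma 2.** *Let $r$ and $f$ take values in $[-1,1]$. Suppose that at every state with $b(s)<1$,*
$$\mathbb E_{a\sim\pi(\cdot|s)}\phi(\mathcal T_rf(s,a))\le\phi(f(s))+b(s).$$
*Then $\mathbb E_\pi r(s_\tau,a_\tau)\le f(\nu_0)+\lambda+3\omega_\pi(b)$.*

*Proof.* Let $X_t=\phi(f(s_t))$ for $t\le\tau$, and let $X_{\tau+1}=\phi(r(s_\tau,a_\tau))$. Let $\sigma$ be the first $t\le\tau$ with $\sum_{j\le t}b(s_j)\ge1$, or $\tau+1$ if there is none. By concavity of $\phi$ and the hypothesis, $X_t-\sum_{j<t}b(s_j)$ stopped at $\sigma$ is a bounded supermartingale. Therefore $\mathbb EX_\sigma\le f(\nu_0)+\omega_\pi(b)$. Finally,
$$r(s_\tau,a_\tau)\le X_\sigma+\lambda+2\cdot\mathbf 1\{\sigma\le\tau\},$$
and $\mathbb P(\sigma\le\tau)\le\omega_\pi(b)$. ∎

### 5.2 The certificate

**Theorem 3.** *Fix $\ell_1,\ell_2,\ldots\in(0,\infty]$. With probability at least $1-2nSA\sum_ke^{-\ell_k}$, the following holds simultaneously for all choices of counts $k(s)\ge0$. Set*
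$$\hat\pi(\cdot|s)=\hat\pi^{k(s)}(\cdot|s),\qquad b(s)=\min\Big\{1,\frac{\ell_{k(s)}}{\lambda k(s)}\Big\},$$
*with $b(s)=1$ when $k(s)=0$. Then*
$$\operatorname{NashGap}(\hat\pi)\le H\big(2\lambda+6\,\omega^*(\hat\pi,b)\big).$$

*Proof.* Let $u_i(s)=H^{-1}\max_{\pi_i}V_i^{\pi_i,\pi^E_{-i}}(s)$ and $v_i(s)=H^{-1}V_i^{\pi^E}(s)$. These functions do not depend on the data. The Bellman equations give
$$\mathbb E_{\pi^E_{-i}}\mathcal T_{r_i}u_i(s,a_i,\cdot)\le u_i(s)\quad\text{for all }a_i,\qquad\mathbb E_{\pi^E}\mathcal T_{-r_i}(-v_i)(s,\cdot)=-v_i(s).$$
There are at most $nS(A+1)\le2nSA$ functions inside these expectations. Apply Lemma 1 to each of them, for every $k$, with $k_0=k$ and $\ell=\ell_k$.

On the resulting event, Lemma 2 applies to $(\pi_i\times\hat\pi_{-i},r_i,u_i)$ for every $\pi_i$, and also to $(\hat\pi,-r_i,-v_i)$. Adding the two conclusions bounds the gain of player $i$ by
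$$H\big(u_i(\nu_0)-v_i(\nu_0)+2\lambda+6\omega^*(\hat\pi,b)\big).$$
Since the expert is an equilibrium, $u_i(\nu_0)=v_i(\nu_0)$. ∎

**Properties of the certificate.** The counts may be chosen after seeing the data, and the bound involves neither the rewards nor $\pi^E$. Given the dynamics, $\omega^*$ is computable within a factor of two by $n$ linear programs. Indeed, $1-e^{-x}\le\min\{1,x\}\le2(1-e^{-x})$, and the maximum of $\mathbb E[1-e^{-\sum_tb(s_t)}]$ over player $i$'s policies solves
$$w(s)=1-e^{-b(s)}+\gamma e^{-b(s)}\max_{a_i}\mathbb E_{a_{-i}\sim\hat\pi_{-i},\,s'\sim P}\,w(s').$$
The certificate is also consistent as data accumulate. With $m$ samples at every state, take $\ell_m=L$, all other $\ell_k=\infty$, and $\lambda=\sqrt{HL/m}$. This gives $\operatorname{NashGap}(\hat\pi)\le8\sqrt{H^3L/m}$, a bound that is trivial if $\lambda>1/2$.

**On the role of imitation error.** Suppose the expert is uniform over $A\gg m$ actions. Then $\|\hat\pi_i(\cdot|s)-\pi_i^E(\cdot|s)\|_1\ge2(1-m/A)$ at every state. The BC error is nearly maximal, yet the Nash gap is small once $m\gg H^3L$.

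## 6 Optimal offline and interactive imitation

### 6.1 Optimality of Behavioral Cloning

**Theorem 4.** *With probability at least $1-\delta$, BC on $N$ expert episodes satisfies*
$$\operatorname{NashGap}(\hat\pi)\le8H\sqrt{\frac{\kappa L}{N}}+\frac{64H^2\kappa L}{N}.$$
*In particular, $N\ge256\,\kappa H^2L/\epsilon^2$ episodes suffice for $\epsilon\le1$.*

*Proof outline.* We add the sampling penalties to the expert's Bellman equation. Its solution is still independent of the data, so Lemma 1 applies. Lemma 2 then holds with no slack, and the penalties accumulate under deviations from the *expert*, where $\kappa$ controls them. The full proof is in Appendix B.1. ∎

### 6.2 Removing the coverage assumption

An interactive learner can reduce the certificate by searching for deviations of large exposure. The difficulty is that each new expert sample changes $\hat\pi$, and with it the dynamics that a deviator faces. We handle this by keeping one frozen empirical policy per state for each dyadic sample size, called a *level*. The learner explores with the newest level, but outputs the level with the best certified exposure. Its exposure estimate $U$ then never increases, so earlier certificates remain valid.

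Let $\lambda=\epsilon/(20H)$, and let $m=2^J$ be the smallest power of two that is at least $HL/\lambda^2$. The levels are $k\in\{1,2,4,\dots,m\}$. Set
$$\beta_0=1,\qquad\beta_k=\min\Big\{1,\frac{L+\log J}{\lambda k}\Big\}\ \ \text{for levels }k<m,\qquad\beta_m=0.$$
For the episode budget $K$ fixed in (5) below, let
$$\bar H=\lceil H\log(8K/\delta)\rceil,\qquad\eta=\frac1{6\bar H},\qquad\bar L=\log(16SJnAK\bar H/\delta).$$
The block lengths are $w_1=6\bar H$ and $w_{l+1}=\lfloor(1+\eta)w_l\rfloor$.

> **Algorithm 1.** For all states $s$, levels $k$ and deviations $e=(i,a_i)$, initialize $U(s)=1$, $k(s)=0$ and $Q(s,k,e)=1$. Run $K$ episodes. At each step, in state $s$:
>
> 1. If fewer than $m$ queries have been made at $s$, make one. Let $k$ be the largest level not exceeding the number of queries made at $s$.
> 2. Choose $e=(i,a_i)$ maximizing $Q(s,k,e)$, and put $Z=\min\{1,\beta_k+Q(s,k,e)\}$. If $Z<U(s)$, set $U(s)=Z$ and $k(s)=k$.
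> 3. Player $i$ plays $a_i$, and the others draw their actions from $\hat\pi^k(\cdot|s)$. Put $Y=U(s')$ if the episode continues to $s'$, and $Y=0$ otherwise.
> 4. Append $Y$ to the current block of the triple $(s,k,e)$. When its $l$-th block reaches length $w_l$, set $Q(s,k,e)$ to the block mean plus $\bar L/w_l$, and open a new block.
>
> Output $\hat\pi(\cdot|s)=\hat\pi^{k(s)}(\cdot|s)$.

**Theorem 5.** *For every game, every $\epsilon\in(0,2H]$ and every $\delta\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-correct. It makes at most $800\,SH^3L/\epsilon^2$ queries, takes polynomial time per step, and uses*
$$K=\tilde O\Big(\frac{SH^2}{\epsilon^2}+\frac{nSAH^2}{\epsilon}\Big)\ \text{episodes.}$$

*Proof outline.* Because $U$ only decreases, it bounds the exposure of the output policy up to a factor of two. A telescoping argument bounds the sum of $U$ over the starting states by $\tilde O(S/\lambda+nSAH)$. The final exposure is therefore $O(\lambda)$, and Theorem 3 applies. The full proof is in Appendix B.2. ∎

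Combining Theorems 1, 2, 4 and 5 gives our main result.

**Corollary 1.** *Assume the parameter ranges of Section 4 and $2S\le2^H$.*

1. *The minimax number of expert queries is $\Theta(SH^3L/\epsilon^2)$, for interactive and unrestricted learners alike.*
2. *For $\epsilon\le1/(nA)$, the minimax number of interactive episodes is $\tilde\Theta(SH^2/\epsilon^2)$. Algorithm 1 attains this rate and the query rate simultaneously.*
3. *For $\epsilon\le1$, the minimax number of offline episodes is $\tilde\Theta(SC_0H^2/\epsilon^2)$ on the class $C\le C_0$, where $C_0\ge8$. On the class $\kappa\le\kappa_0$, where $\kappa_0\ge5S$, it is $\Theta(\kappa_0H^2L/\epsilon^2)$ whenever $n\le(SA/\delta)^{O(1)}$.*

The upper bounds use the equilibrium property only through $u_i(\nu_0)=v_i(\nu_0)$. They therefore hold for any product expert, with $\operatorname{NashGap}(\pi^E)$ added to the gap.

## 7 Conclusion

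Learning a policy with a small Nash gap costs order $H^3\log(nSA/\delta)/\epsilon^2$ expert actions per state, whether or not the dynamics are known. This can be far less than the cost of estimating the expert. Sample counts give a computable bound on exploitability in games where imitation errors give none.

Some gaps remain. Our episode bounds differ by a factor $nH$ in their $1/\epsilon$ term, and the offline lower bound lacks the $\log n$ term. The lower bounds concern stationary outputs, and we do not treat function approximation.

## A Proof of the lower bounds (Theorem 1)

Put $\alpha=320\epsilon/H\le1/2$.

### A.1 A betting game

Fix an integer $D\ge1$ with $2^D+1\le A$, a probability $q\in(0,1/2]$, and signs $\theta\in\{\pm1\}^{M\times D}$. The game is zero-sum. Player 1, the *bettor*, has actions $\{0\}\cup\{\pm1\}^D$. Player 2, the *house*, has actions $\{0,\dots,D\}$. The rewards below are the bettor's, and unspecified rewards are zero.

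- Two absorbing states $s^\pm$ pay $\pm1$ per step.
- At the initial state, the bettor's action $0$ leads to $s^+$ or $s^-$ with equal probability. Any other action *enters* a binary tree with $M$ leaves.
- Inside the tree, the first coordinate of the bettor's action selects a child, and action $0$ goes left.
- At a leaf $x$, define $p_l=(1+\alpha\theta_{x,l})/(2DH)$ for $l\in[D]$. A bet $z\in\{\pm1\}^D$ has reward $-\gamma H\langle z,p\rangle$, which lies in $[-1,1]$ because $\|p\|_1\le1/H$. If the bet is $z$ and the house plays $l\ge1$, the game moves to $s^{z_l}$. If either player plays $0$, it stays at $x$.

In the *flat* variant, entering leads directly to a uniformly random leaf. We use the tree only when $2S\le2^H$.

The expert bettor enters with probability $q$, steers uniformly at random, and plays $0$ elsewhere. At a leaf, the expert house plays each $l\ge1$ with probability $p_l$. In all other cases it plays $0$.

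Against this house, the function equal to $\pm H$ at $s^\pm$ and to $0$ elsewhere satisfies the Bellman equation for every action of the bettor. Against this bettor, the house has no influence. The expert is therefore an equilibrium of value zero. The dynamics do not depend on $\theta$, and the expert depends on $\theta$ only at the leaves.

Flipping $\theta_{x,l}$ moves mass $\alpha/(DH)$ between the house actions $l$ and $0$. Their probabilities are at least $1/(4DH)$ and $1/2$. Bounding KL by $\chi^2$, one query at $x$ has divergence at most
$$\Big(\frac{\alpha}{DH}\Big)^2(4DH+2)\le\frac{5\alpha^2}{DH}.\tag{2}$$

### A.2 An approximate equilibrium reveals the signs

Let $\hat p_l$ be the probability that the learned house plays $l\ge1$ at leaf $x$. Decode $\hat\theta_{x,l}=\operatorname{sign}(\hat p_l-1/(2DH))$, breaking ties arbitrarily. Let $f_x$ be the fraction of wrong signs at $x$. Then $\Delta:=\|\hat p-p\|_1\ge\alpha f_x/(2H)$.

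Repeating the bet $z=\operatorname{sign}(\hat p-p)$ from $x$ has value
$$\frac{\gamma H\Delta}{1/H+\gamma\|\hat p\|_1}\ge\gamma H\,\frac{H\Delta}{2+H\Delta}\ge\frac{\gamma H\alpha f_x}{5},$$
where we used $\|\hat p\|_1\le1/H+\Delta$.

In the tree, $\gamma^{2+\log_2M}\ge\gamma^H\ge1/4$, so the bettor can earn $H\alpha\max_xf_x/20$ from the initial state. In the flat variant, $\gamma^2\ge1/4$ gives the same bound with the average of $f_x$ in place of the maximum. If the Nash gap is at most $\epsilon$, then (1) bounds these earnings by $2\epsilon$. Hence
$$\max_xf_x\le\tfrac18\ \ \text{(tree)},\qquad\tfrac1M\textstyle\sum_xf_x\le\tfrac18\ \ \text{(both variants)}.\tag{3}$$

From now on $\theta$ is uniformly random, and $T$ is the expected number of queries made at leaves. We may assume that $T$ is finite. By the chain rule, the divergence between the transcript laws of two instances that differ in one sign at $x$ is at most (2) times the expected number of queries at $x$.

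### A.3 The factor $\log A$

Take $D=\lfloor\log_2(A-1)\rfloor$. By (3), a correct learner has an expected fraction of wrong signs at most $1/8+\delta\le1/4$. On the other hand, the two-point testing bound for each sign, followed by Pinsker's and Jensen's inequalities, bounds this fraction below by
$$\frac12\Big(1-\sqrt{\frac{5\alpha^2T}{2DHM}}\Big).$$
Thus $T\ge MDH/(10\alpha^2)\ge cSH^3\log(A)/\epsilon^2$ in both variants. The flat variant gives the first claim of (a).

### A.4 Many bettors

For $n\ge3$, take the tree with $D=1$ and $n'=\lfloor(n-1)/2\rfloor$ pairs of a bettor and a house. Each pair has its own signs. Add a *referee*, and give any remaining player a single action. At non-absorbing states the transitions are as follows.

- If exactly one bettor plays a nonzero action, use the transition of that bettor's two-player game.
- If at least two do, move to $s^+$.
- If none does, use the transition for action $0$, except that the initial state now leads to a new absorbing state $s^0$ with zero rewards.

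Each bettor receives $\pm1$ at $s^\pm$ and pays for its own bets. Houses receive zero. The referee picks $a\in\{\pm1\}$, which does not affect transitions. It receives $\xi a$ at every state other than $s^0$ and the initial state, where $\xi\in\{\pm1\}$ is hidden.

In the expert profile, bettors always play $0$, houses play as before, and the referee plays $+1$. Only a bettor can unilaterally avoid $s^0$, and all of its deviations have value zero. So this profile is an equilibrium for both values of $\xi$.

The law of the data does not depend on $\xi$. With probability at least $1-2\delta$, the output is therefore an $\epsilon$-Nash equilibrium for both values. On this event, let $\rho$ be the probability that the output policy avoids $s^0$. The referee's gains from best-responding under the two values of $\xi$ sum to $2\rho\gamma H$, so $\rho\gamma H\le\epsilon$. Every bettor thus has value at most $\epsilon$, and best-response value at most $2\epsilon$.

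Now let one bettor use the deviation of A.2, with nonzero actions throughout. Interference by another bettor leaves its immediate reward unchanged and sends it to $s^+$, the best possible continuation. It therefore earns at least as much as in its two-player game. Hence (3) holds for every pair. Since $D=1$, all $Mn'$ signs are decoded correctly.

The two-player tree with $D=1$ gives the same conclusion with $n'=1$.

### A.5 The factor $\log(nS/\delta)$

We have shown that all $R=Mn'\ge2$ signs are recovered with probability at least $1-\delta'$, where $\delta'=2\delta\le1/8$.

The likelihood factorizes over signs, even under adaptive sampling, so the posterior is a product measure. Let $e_j\le1/2$ be the posterior probability of the less likely value of sign $j$. The conditional probability of success is at most $\prod_j(1-e_j)\le\exp(-\sum_je_j)$. Applying Markov's inequality to $1-\exp(-\sum_je_j)$ shows that, with probability at least $1/2$,
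$$\sum_je_j\le-\log(1-2\delta')\le4\delta'.$$

The function $I(e)=(1-2e)\log\frac{1-e}{e}$ is nonnegative, convex and decreasing on $(0,1/2]$. Since $R/\delta'\ge16$,
$$\sum_j\mathbb E\,I(e_j)\ge\frac R2\,I\Big(\frac{4\delta'}R\Big)\ge\frac R4\log\frac{3R}{16\delta'}\ge\frac R{12}\log\frac R{\delta'}.$$

The quantity $\mathbb E\,I(e_j)$ is the expected log-likelihood ratio of the true value of sign $j$ against its flip. By (2) and the chain rule, the left side is at most $5\alpha^2n'T/H$. Therefore
$$T\ge\frac{MH}{60\alpha^2}\log\frac{Mn'}{2\delta}.$$
Since $L=O\big(\log A+\log\frac{Mn'}{2\delta}\big)$, this bound and A.3 prove (a).

### A.6 Offline learners

In the two-player games, $N$ expert episodes can be simulated with at most $NqH$ expected queries at leaves. The bounds on $T$ therefore apply to $NqH$.

It remains to compute the coverage. House deviations do not change the occupancies. Each of $s^\pm$ has $d_{\pi^E}\ge\gamma H(1-q)/2\ge H/8$, so their ratios sum to at most $8$. The initial state has ratio $1$. At any other state, a deviator that arrives does so at the same time as the expert and stays no longer.

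In the flat variant, every leaf has ratio at most $1/q$. Taking $q=1/C_0$ gives $C\le C_0$, and A.3 proves (b).

In the tree, the expert reaches each node of depth $j$ with probability $q2^{-j}$. The ratios at that depth thus sum to at most $2^j/q$, and $\kappa\le2M/q+9$. Taking $q=5M/\kappa_0\le1/2$ gives $\kappa\le\kappa_0$. Then A.3 and A.5, with $n'=1$, prove (c). ∎

## B Proofs of the upper bounds

### B.1 Proof of Theorem 4

Take $\lambda=2\sqrt{\kappa L/N}$. If $\lambda>1/2$, the claimed bound exceeds $2H$ and is trivial, so assume $\lambda\le1/2$. Write $d=d_{\pi^E}$.

**Counts.** Let $X$ be the number of visits to $s$ in one expert episode. From any visit, the expected number of remaining steps, including the current one, is at most $H$. Hence $\mathbb EX^2\le2Hd(s)$, and for $t\ge0$,
$$\mathbb Ee^{-tX}\le\exp\big(-td(s)+t^2Hd(s)\big).$$
With $t=1/(4H)$, this shows that the dataset contains at least $Nd(s)/2$ visits to $s$, except with probability $e^{-Nd(s)/(16H)}$.

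Call $s$ *frequent* if $Nd(s)\ge16HL$. Put $\zeta(s)=2L/(\lambda Nd(s))$ at frequent states and $\zeta(s)=1$ elsewhere. Whenever $d(s)>0$, we have $\zeta(s)\le(2/\lambda+16H)L/(Nd(s))$. Since $\kappa<\infty$, no unilateral deviation from the expert visits a state with $d(s)=0$. So for all $i$ and $\pi_i$,
$$\sum_sd_{\pi_i,\pi^E_{-i}}(s)\zeta(s)\le\bar\zeta:=\Big(\frac2\lambda+16H\Big)\frac{\kappa L}N.\tag{4}$$

**Penalized values.** Define $f_i$ and $g_i$, with values in $[-1,1]$, as the fixed points of the contractions
$$f_i(s)=\min\Big\{1,\ 2\zeta(s)+\max_{a_i}\mathbb E_{\pi^E_{-i}}\mathcal T_{r_i}f_i(s,a_i,\cdot)\Big\},$$
$$g_i(s)=\min\Big\{1,\ 2\zeta(s)+\mathbb E_{\pi^E}\mathcal T_{-r_i}g_i(s,\cdot)\Big\}.$$
They do not depend on the data. Unroll the first equation along its maximizing actions and the second along $\pi^E$. By (4), with $u_i$ and $v_i$ as in Theorem 3,
$$f_i(\nu_0)\le u_i(\nu_0)+2\bar\zeta,\qquad g_i(\nu_0)\le-v_i(\nu_0)+2\bar\zeta.$$

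**Verification.** At each frequent state, apply Lemma 1 to the functions inside these expectations, with $k_0=\lceil Nd(s)/2\rceil$ and $\ell=L$. These events and the count bounds at frequent states all hold except with probability $3nSAe^{-L}\le\delta$.

We claim that, on this event,
$$\mathbb E_{\hat\pi_{-i}}\phi(\mathcal T_{r_i}f_i(s,a_i,\cdot))\le\phi(f_i(s))\quad\text{for all }s,a_i.$$
If $f_i(s)=1$, the claim is immediate. Otherwise $s$ is frequent, and $y=\mathbb E_{\pi^E_{-i}}\mathcal T_{r_i}f_i(s,a_i,\cdot)$ satisfies $y+2\zeta(s)\le f_i(s)$. By Lemma 1 and $\phi'\ge1/2$, the left side is at most
$$\phi(y)+\zeta(s)\le\phi(y+2\zeta(s))\le\phi(f_i(s)).$$
The same argument applies to $g_i$ under $\hat\pi$.

Now apply Lemma 2 with $b=0$ to $f_i$ and to $g_i$, and add the conclusions. This gives $\operatorname{NashGap}(\hat\pi)\le H(2\lambda+4\bar\zeta)$. Substituting $\lambda$ gives the theorem. ∎

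### B.2 Proof of Theorem 5

Let $K$ be the smallest positive integer such that
$$K\lambda\ge2\Gamma+2\bar L,\qquad\Gamma:=S+\frac{SJ(L+\log J)}{\lambda}+112\,SJnA\bar H\bar L^2.\tag{5}$$
The right side is polylogarithmic in $K$, so $K=\tilde O(S/\lambda^2+nSAH/\lambda)$. The number of queries is at most $Sm\le2SHL/\lambda^2=800SH^3L/\epsilon^2$.

Apply Theorem 3 with $\ell_m=L$, with $\ell_k=L+\log J$ at the $J$ other levels, and with $\ell_k=\infty$ otherwise. It fails with probability at most $\delta/2$. Write $\beta(s)=\beta_{k(s)}$ for the output levels. The function $b$ of Theorem 3 satisfies $b\le\beta+\lambda/H$, so $\omega^*(\hat\pi,b)\le\omega^*(\hat\pi,\beta)+\lambda$. It suffices to prove that, with probability at least $1-\delta/2$,
$$\omega^*(\hat\pi,\beta)\le2\lambda,\tag{6}$$
since the Nash gap is then at most $20H\lambda=\epsilon$.

We condition on the expert's sample sequences, so that every $\hat\pi^k$ is fixed.

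**Step 1: good events.** For a table $U$, extended by $0$ at the end of an episode, define
$$\Psi_{s,k,e}(U)=-\log\mathbb E\,e^{-U(s')},\qquad\Psi_{\rm init}(U)=-\log\mathbb E_{\nu_0}e^{-U(s)}.$$
The first expectation is over one execution of line 3 from the triple $(s,k,e)$. Both functionals are monotone in $U$ and take values in $[0,1]$.

Index all steps of the run by $t$. Let $U_t$ be the table after line 2, and let $Y_t^-$ be the value of $U(s_t)$ before line 2. Let $\Psi_t=\Psi_{s_t,k_t,e_t}(U_t)$. Finally, let $\psi(x)=\log(2-e^{-x})$. On $[0,1]$, $\psi$ is increasing and $1$-Lipschitz, and $x/3\le\psi(x)\le x$.

The variables $e^{\Psi_t-Y_t}$ and $e^{\psi(Y_t)-\psi(\Psi_t)}$ have conditional mean one. So does $e^{\Psi_{\rm init}(U)-Y_t^-}$ at the start of an episode with current table $U$. By Ville's inequality, the logarithms of any one of these families, summed over a predictable set of steps, exceed $\bar L$ with probability at most $e^{-\bar L}$.

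There are at most $2SJnA$ triples. Hence each of the following events fails with probability at most $\delta/8$.

- **(E1)** Every episode has at most $\bar H$ steps.
- **(E2)** For each of the first $K\bar H$ blocks of every triple, $\sum_{t\in\text{block}}(\Psi_t-Y_t)\le\bar L$.
- **(E3)** For each $h\le\bar H$, the sum of $\psi(Y_t)-\psi(\Psi_t)$ over the first $h$ steps of all episodes is at most $\bar L$.
- **(E4)** The final table satisfies $K\Psi_{\rm init}(U)\le\sum_{t\text{ first}}Y_t^-+\bar L$, where the sum is over the first steps of episodes.

For (E4) we also used that $U$ never increases. Assume all four events. The same monotonicity and (E2) show that, at all times and for all triples, the current tables satisfy
$$\Psi_{s,k,e}(U)\le Q(s,k,e).\tag{7}$$
In particular, $\Psi_t\le Z_t$.

**Step 2: the table certifies the output.** Let $U$ be the final table. If $k(s)\ge1$, then $U(s)=\beta(s)+\max_eQ(s,k(s),e)$ held when $U(s)$ was last lowered. By (7) and monotonicity,
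$$U(s)\ge\beta(s)+\Psi_{s,k(s),e}(U)\qquad\text{for every }e.$$
If $k(s)=0$, then $U(s)=\beta(s)=1$.

Consider a fresh episode under any $\pi_i\times\hat\pi_{-i}$. Stop it at the first state with $k(s)=0$, or when it ends. By the last display, the stopped process $\exp(-\sum_{j<t}\beta(s_j)-U(s_t))$ is a bounded submartingale. Its final value is $e^{-B}$, where $\min\{1,B\}=\min\{1,\sum_{t\le\tau}\beta(s_t)\}$. Using $\min\{1,B\}\le2(1-e^{-B})$, we obtain
$$\omega^*(\hat\pi,\beta)\le2\big(1-\mathbb E_{\nu_0}e^{-U}\big)\le2\Psi_{\rm init}(U).\tag{8}$$

**Step 3: the table becomes small.** Define
$$W=\sum_{t\text{ first}}Y_t^-+\sum_t(Z_t-Y_t^-)_+ .$$
Within an episode, $Y_{t+1}^-=Y_t$, and the last $Y_t$ is zero. Moreover, $(Y_t^--Z_t)_+$ is the decrease of $U$ at step $t$, and these decreases total at most $S$. Telescoping gives
$$W-S\le\sum_t(Z_t-Y_t).\tag{9}$$

Next fix $h\le\bar H$, and telescope $\psi$ over the first $h$ steps of each episode. By (E3), the inequality $\Psi_t\le Z_t$ and the Lipschitz property of $\psi$,
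$$\sum_{t\text{ is an }h\text{-th step}}\psi(Y_t)\le W+\bar L .$$
Summing over $h$ and using $\psi(x)\ge x/3$ yields
$$\eta\sum_tY_t\le3\eta\bar H(W+\bar L)=\tfrac12(W+\bar L).\tag{10}$$

We now bound $\sum_tZ_t$. Each level $k<m$ is used on at most $k$ visits to a state. The $\beta$ terms therefore total at most $SJ(L+\log J)/\lambda$.

For the $Q$ terms, fix a triple. Its first block contributes at most $6\bar H$. Block $l+1$ has at most $(1+\eta)w_l$ steps, so it contributes at most $(1+\eta)\big(\sum_{t\in\text{block }l}Y_t+\bar L\big)$. Since $w_{l+1}\ge(1+\eta/2)w_l$, the number of completed blocks is at most $1+24\bar H\log(K\bar H)\le25\bar H\bar L$. Apart from the $Y$ terms, each triple thus contributes at most $56\bar H\bar L^2$. Summing over triples,
$$\sum_tZ_t\le(1+\eta)\sum_tY_t+\Gamma-S.$$

Together with (9) and (10), this gives $W\le\Gamma+\frac12(W+\bar L)$, that is, $W\le2\Gamma+\bar L$. By (E4) and (5),
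$$\Psi_{\rm init}(U)\le\frac{W+\bar L}K\le\lambda .$$
With (8), this proves (6). ∎

## C Finite horizon case

Consider a game with stages $h=0,\dots,H-1$ and stage-dependent policies. Treat each pair $(s,h)$ as a state, and end the episode after stage $h$ with conditional probability $1/(H-h)$. Then $\tau$ is uniform over the stages, so $V_i^\pi(\nu_0)=H\,\mathbb E_\pi r_i(s_\tau,a_\tau)$ still holds. Define $\mathcal T_r$ with this stopping probability in place of $1-\gamma$.

Besides this identity, the upper bounds use discounting in three places:

- the expected number of remaining steps is at most $H$;
- episodes have length at most $\bar H$ with high probability;
- the equations for $f_i$ and $g_i$ have solutions.

The first two facts now hold surely, and the third follows by backward induction. Observing full trajectories only increases the counts in B.1, which Lemma 1 allows.

Theorems 3, 4 and 5 therefore hold with $S$ replaced by $SH$, and with the sum defining $\kappa$ taken over pairs $(s,h)$. In particular, $O\big(SH^4\log(nSAH/\delta)/\epsilon^2\big)$ expert queries suffice.
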